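# Subhomogeneous Equilibrium Models up to the Critical Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-point theorem of Sittoni and Tudisco for subhomogeneous operators requires a degree $\mu<1$, while most standard activations have degree exactly one. We first show that the theorem is false as stated and needs strong subhomogeneity. We then extend the corrected theorem to all $\mu\le1$, with constants independent of $\mu$. If a fixed point exists, every orbit has finite length when sampled at a lag depending only on the width $n$. For the averaged iteration, the residuals are summable, and hence $o(1/k)$. The worst-case residual after $k$ steps has exact order $\min\{k^{-1/2},n/k\}$, which improves the Baillon–Bruck rate $k^{-1/2}$ at every fixed width. The optimal bound on the sum of the residuals is $n^{(1+o(1))n}$.

## 1. Introduction

A deep equilibrium model (DEQ) returns a solution of $z=F(z)$, typically computed by repeating one layer (Bai et al., 2019). Its reliability depends on whether this iteration settles, and how quickly.

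For positive layers, Sittoni and Tudisco (2024) address this question through a degree of subhomogeneity $\mu$. Their main result, Theorem 3.7, asserts that for $\mu<1$ there is a unique positive fixed point, approached at rate $\mu^k$. The estimate degenerates as $\mu\to1$. Yet sigmoid, softplus, tanh and ReLU all have degree one in their analysis, so they modify these activations by shifts or powers.

In this work we prove convergence estimates that hold uniformly for $0<\mu\le1$. They require no monotonicity, concavity, smoothness or error bound. The main tool is a potential that measures how far an orbit can get ahead of a point moving at a prescribed speed. A counting argument over the $2n$ facets of the cube forces this potential to decrease. For the averaged iteration we also prove matching lower bounds.

## 2. Related work

At degree one, the layer is nonexpansive for the sup norm in logarithmic coordinates. Bounded orbits of such maps converge to periodic orbits, by work of Weller, Nussbaum, Sine and others; see Lemmens and Scheutzow (2005) and Lemmens and Nussbaum (2012). Averaged iterates converge to a fixed point if there is one (Ishikawa, 1976; Lins, 2023). These results are qualitative. Linear rates, with constants depending on the map, are known under additional structure, such as piecewise affinity (Lins, 2022), positive concavity (Gabor et al., 2024) or sharpness (Zurek and Chen, 2026).

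For general maps, the closest result is the $O(k^{-1/2})$ residual bound for the averaged iteration (Baillon and Bruck, 1996; Cominetti et al., 2014). Bravo and Cominetti (2018) proved it tight in $\ell^\infty(\mathbb N)$. It is also the bound used for the sup norm on $\mathbb R^n$, for instance by Loff and Skomra (2026). To our knowledge, neither a $1/k$ rate nor summability was known in that setting. Our length estimates are related to the theorem that bounded self-contracted curves in finite-dimensional normed spaces have finite length (Stepanov and Teplitskaya, 2017; see also Zolotov, 2018). Orbits need not be self-contracted, however.

Other solvers have different guarantees. Halpern's iteration has residual $O(1/k)$ with a dimension-free constant (Sabach and Shtern, 2017; Bravo et al., 2026), which is better than our worst-case constant. But its update changes with $k$, and with the standard coefficients its residual is not $o(1/k)$ even for a constant map. Chen et al. (2024) need only $\mathrm{poly}(n,\log(1/\varepsilon))$ evaluations, with no polynomial bound on the work between them. Our results concern the weight-tied iterations themselves, not oracle complexity.

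## 3. Subhomogeneous operators

Throughout, $\|\cdot\|$ is the sup norm, operations on vectors act entrywise, and $\delta(z,w)=\|\ln z-\ln w\|$ is the Thompson metric on $\mathbb R^n_{++}$. We use the two notions of Sittoni and Tudisco, assuming only local Lipschitz continuity.

**Definition 3.1.** Let $F:\mathbb R^n_{++}\to\mathbb R^n_{++}$ be locally Lipschitz, with Clarke Jacobian $\partial F$. It is *$\mu$-subhomogeneous* if $|Mz|\le\mu F(z)$ for all $z$ and all $M\in\partial F(z)$. It is *strongly $\mu$-subhomogeneous*, written $F\in\mathcal S^n_\mu$, if $|M|z\le\mu F(z)$ for all such $z$ and $M$.

Their Theorem 3.7 assumes the first condition, but the last inequality in its proof uses the second. The first condition is not sufficient, even for their proposed architecture.

**Example 3.2.** For $\alpha\ge2$, let
$$F(z)=\tanh(Wz)+\alpha\mathbf 1,\qquad W=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
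This map is Lipschitz on $\mathbb R^2$, and $F\ge\alpha-1$. With $t=(Wz)_1$, both entries of $|F'(z)z|$ equal $|t|\operatorname{sech}^2t\le |t|/(1+t^2)\le1/2$. So $F$ is subhomogeneous of degree $1/(2\alpha-2)$, which can be arbitrarily small. However, $(\alpha+s,\alpha-s)$ is a positive fixed point for each of the three solutions of $s=\tanh 2s$.

The strong condition is exactly the one needed for a Lipschitz estimate, by the following standard observation.

**Proposition 3.3.** *$F\in\mathcal S^n_\mu$ if and only if $f=\ln\circ F\circ\exp$ is $\mu$-Lipschitz for $\|\cdot\|$.*

Banach's theorem now gives the corrected form of their result: if $F\in\mathcal S_\mu^n$ and $\mu<1$, then $F$ has a unique fixed point $z^*$, and $\delta(F^k(z_0),z^*)\le\mu^k\delta(z_0,z^*)$.

### 3.1 Main result: Convergence estimates uniform in the degree

At $\mu=1$, the maps $z\mapsto 2z$, $z\mapsto z$ and $z\mapsto1/z$ show that existence, uniqueness and convergence can each fail. An extension must therefore assume a fixed point and allow for periodic behavior. All proofs are in Appendix A.

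**Theorem 3.4 (Plain iteration).** *Let $p=\operatorname{lcm}(1,\dots,4^n)$. There is a constant $C_n$, depending only on $n$, with the following property. If $0<\mu\le1$, $F\in\mathcal S^n_\mu$ has a fixed point $z^*$, and $z_{k+1}=F(z_k)$, then*
$$\sum_{k\ge j}\delta(z_k,z_{k+p})\le C_n\,\mu^j\,\delta(z_0,z^*)\qquad\text{for all }j\ge0 .$$

For $\mu<1$, the left side dominates $\delta(z_j,z^*)$, so the rate $\mu^j$ is retained. The contraction argument gives this inequality with $2/(1-\mu)$ in place of $C_n$. For $\mu=1$, the theorem quantifies the classical convergence to periodic orbits. In particular, $\delta(z_k,z_{k+p})=o(1/k)$, since these terms are nonincreasing.

Averaging removes the lag. Consider the Krasnoselskii iteration in logarithmic coordinates, and its residuals:
$$z_{k+1}=\sqrt{z_k\,F(z_k)},\qquad r_k=\delta(z_k,F(z_k)).\tag{1}$$

**Theorem 3.5 (Averaged iteration).** *Let $0<\mu\le1$, $F\in\mathcal S^n_\mu$ and $z_0\in\mathbb R^n_{++}$.*

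1. *$F$ has a fixed point if and only if $\sum_kr_k<\infty$. In that case $z_k$ converges to a fixed point and $r_k=o(1/k)$.*
2. *For every fixed point $z^*$ and every $k\ge1$,*
$$r_k\le\min\Big\{\frac5{\sqrt k},\ \frac{2500\,n}{k}\Big\}\,\delta(z_0,z^*).$$
3. *For every fixed point $z^*$, we have $\sum_kr_k\le K_n\,\delta(z_0,z^*)$. The least constant $K_n$ valid for all $\mu$, $F$, $z_0$ and $z^*$ satisfies $K_n\le C^n\,n!$ for an absolute constant $C$.*

The $k^{-1/2}$ term is the classical bound. Applying the theorem from time $j$ onward gains a further factor $((1+\mu)/2)^j$.

Finite dimension alone does not explain part 2. In the Euclidean plane, a rotation by the angle $k^{-1/2}$ leaves a residual of order $k^{-1/2}$ after $k$ averaged steps.

Each part of Theorem 3.5 is sharp.

**Theorem 3.6 (Optimality).** *For iteration (1) and maps in $\mathcal S_1^n$, the following hold.*

1. *Every nonnegative, nonincreasing, summable sequence occurs as $(r_k)$, already for $n=1$.*
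2. *For all $n,k\ge1$, there is an example with $\delta(z_0,z^*)\le1$ and $r_k\ge\frac1{15}\min\{k^{-1/2},n/k\}$.*
3. *$K_n=n^{(1+o(1))n}$ as $n\to\infty$.*

Residuals are always nonincreasing, so part 1 identifies exactly which residual sequences are possible when a fixed point exists.

## 4. Subhomogeneous deep equilibrium models

These theorems apply without a shift or a power scaling of the activation.

**Corollary 4.1.** *Let $\sigma_1,\sigma_2:(0,\infty)\to(0,\infty)$ be $1$-subhomogeneous, let $W\ge0$ have no zero row, and let $y\ge0$. Then $F(z)=\sigma_1(\sigma_2(Wz)+y)$ belongs to $\mathcal S_1^n$. Hence Theorems 3.4 and 3.5 apply, with constants independent of the weights, the input and the activations.*

For normalized layers, let $\varphi$ be positive and $1$-homogeneous, with $\varphi(z)>\varphi(w)$ whenever $z>w$ entrywise. Put $\operatorname{norm}_\varphi(z)=z/\varphi(z)$. On $\Sigma=\{z>0:\varphi(z)=1\}$ we use Hilbert's metric $d_H(z,w)=\max\ln(z/w)-\min\ln(z/w)$. The next result reaches both endpoints excluded by the thresholds $\mu<1/2$ and $\mu<1$ of Sittoni and Tudisco, in the case of a single normalization.

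**Corollary 4.2.** *Let $n\ge2$. Suppose that $F\in\mathcal S^n_{1/2}$, or that $F\in\mathcal S^n_1$ is order-preserving. Then the conclusions of Theorems 3.4 and 3.5 for $\mu=1$ hold for $G=\operatorname{norm}_\varphi\circ F$ on $\Sigma$. Here $d_H$ replaces $\delta$, $\binom n2$ replaces $n$, and each averaged step is followed by $\operatorname{norm}_\varphi$.*

## 5. Conclusions

Strong subhomogeneity gives quantitative convergence up to and including degree one. For the averaged iteration, we determined the worst-case residual up to an absolute constant, the possible residual sequences, and the growth exponent of the total length. We did not optimize the numerical constants. For the plain iteration, the lag $p$ is very large and we give no useful bound on $C_n$. Their optimal values remain open.

## A. Proofs

**Proof of Proposition 3.3.** At a point of differentiability $z=e^x$,
$$f'(x)=\operatorname{Diag}(F(z))^{-1}F'(z)\operatorname{Diag}(z).$$
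Its operator norm is at most $\mu$ exactly when $|F'(z)|z\le\mu F(z)$. A locally Lipschitz map is $\mu$-Lipschitz exactly when its derivative has norm at most $\mu$ wherever it exists. Finally, the inequality $|M|z\le\mu F(z)$ passes to limits and convex combinations, and hence to $\partial F(z)$. ∎

### A.1 Nonexpansive sequences

Write $x^l$ for the $l$-th coordinate of $x$, and $\mathcal C$ for the set of $2n$ functionals $x\mapsto\pm x^l$. In this subsection, $(x_k)_{k\ge0}$ is a sequence in $\mathbb R^n$ of finite diameter $D$ that is *nonexpansive*:
$$\|x_{i+1}-x_{j+1}\|\le\|x_i-x_j\|\quad\text{for all }i,j.$$
Its steps $m_k=\|x_{k+1}-x_k\|$ are nonincreasing. We assume $m_0>0$, since otherwise the sequence is constant. For $\beta>0$, define
$$P_\beta(t)=\max_{h\ge0}\big\{\|x_{t+h}-x_t\|-\beta h\big\}\in[0,D].$$
This potential is nonincreasing in both $t$ and $\beta$.

**Lemma A.1.** *If $a\le b$, $v>0$ and $P_{2v}(b)\ge8nm_a>0$, then $(b-a)v\le17nP_v(a)$.*

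*Proof.* Put $T=b-a$, $N=8n$, $\eta=v/N$, and $\beta_j=v+j\eta$ for $1\le j\le N$. For each pair $(j,t)$ with $a<t\le b$, choose $k\ge t$ and a *color* $c\in\mathcal C$ such that
$$P_{\beta_j}(t)=c(x_k-x_t)-\beta_j(k-t).$$
Since $(k-t)m_a\ge P_{\beta_j}(t)\ge P_{2v}(b)\ge Nm_a$, we have $k\ge t+N$.

Suppose that $(j,t)$ and $(j',t')$ have the same color $c$, and $t<t'\le t+N$. Using the endpoint $k$ of $(j,t)$ in the definition of $P_{\beta_j}(t')$ gives
$$P_{\beta_j}(t)\ge P_{\beta_j}(t')\ge P_{\beta_j}(t)-c(x_{t'}-x_t)+\beta_j(t'-t).$$
Thus $c(x_{t'}-x_t)\ge\beta_j(t'-t)$. Using the endpoint of $(j',t')$ in the definition of $P_{\beta_{j'}}(t)$ then gives
$$P_{\beta_{j'}}(t)-P_{\beta_{j'}}(t')\ge c(x_{t'}-x_t)-\beta_{j'}(t'-t)\ge(j-j')\eta(t'-t).\tag{2}$$

Let $\psi_j(t)=P_{\beta_j}(t)+\eta t$. Call $(j,t)$ a *record* if $\psi_j(t)>\psi_j(s)$ for all $a\le s<t$. If $(j',t')$ is a record, then (2) forces $j\le j'$. Hence, within $N$ consecutive times, the records of one color have distinct values of $j+t$, and there are at most $2N$ of them. The total number of records is therefore at most
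$$2n\cdot2N\,(T/N+1)=N(T+N)/2 .$$

On the other hand, the running maximum of $\psi_j$ increases only at records, and by at most $\eta$ each time. Its total increase is at least $\psi_j(b)-\psi_j(a)\ge\eta T-P_v(a)$. So there are at least $N(T-P_v(a)/\eta)$ records in all.

Comparing the two counts gives $Tv\le2NP_v(a)+Nv$. Finally, $P_{2v}(b)>0$ implies $m_a>2v$, so $Nv\le Nm_a\le P_v(a)$. ∎

The next lemma is an explicit version of the Stepanov–Teplitskaya length estimate, for the norm we need.

**Lemma A.2.** *Let $y_0,\dots,y_N\in\mathbb R^n$ and $\lambda_0\le\dots\le\lambda_N$. Put $d(i,k)=\|y_k-y_i\|+|\lambda_k-\lambda_i|$. If $d(j,k)\le d(i,k)$ whenever $i\le j\le k$, then*
$$\sum_{i<N}d(i,i+1)\le\Gamma_n\,d(0,N),\qquad \Gamma_n=36^n\,n!.$$

*Proof.* The hypothesis passes to subsequences. With the triangle inequality, it gives
$$d(i,j)\le2d(i,k)\qquad(i\le j\le k).\tag{3}$$
Given a nondecreasing real sequence $\tau$, call a pair $i<k$ *tame* if $d(i,k)\le\tau_k-\tau_i$. Put $B(i,k)=d(i,k)+\tau_k-\tau_i$.

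We prove the following claim by induction on $g=|J|$, where $J\subseteq\{1,\dots,n\}$: *if $\|y_k-y_i\|$ is attained at a coordinate in $J$ for every pair that is not tame, then $\sum_id(i,i+1)\le\Gamma_gB(0,N)$.* The lemma is the case $g=n$, $\tau=0$. For $g=0$, all pairs are tame and the sum telescopes.

Let $g\ge1$. Starting from $b=N$, let $a<b$ be the largest index with $(a,b)$ tame, or $a=0$ if there is none. Repeat with $a$ in place of $b$ until reaching $0$. This splits $[0,N]$ into intervals $[a,b]$, all tame except possibly the leftmost. Applying (3) to that one gives
$$\sum_{[a,b]}B(a,b)\le2B(0,N).\tag{4}$$

Fix one interval. For $a<i<b$, the pair $(i,b)$ is not tame. So we can assign to $i$ one of the $2g$ functionals $c(x)=\pm x^l$, $l\in J$, with $c(y_b-y_i)=\|y_b-y_i\|$. Let $E_c$ consist of $b$ and the indices assigned to $c$. On $E_c$, the sequence
$$\phi_i=c(y_i)+\lambda_i=\phi_b-d(i,b)$$
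is nondecreasing. If $i<k$ lie in $E_c$ and $\|y_k-y_i\|$ is attained at $l$, then
$$d(i,k)\le(\phi_k-\phi_i)+2(\lambda_k-\lambda_i).$$
So the induction hypothesis applies to $E_c$, with $J\setminus\{l\}$ and $\tau+\phi+2\lambda$. Since $\phi$ and $\lambda$ each increase by at most $d(a,b)$ on $E_c$, this subsequence has length at most $4\Gamma_{g-1}B(a,b)$.

By (3), for $i\in E_c\setminus\{b\}$, the step $d(i,i+1)$ is at most twice the distance from $i$ to its successor in $E_c$. Also $d(a,a+1)\le2d(a,b)$. Therefore
$$\sum_{a\le i<b}d(i,i+1)\le(2+16g\Gamma_{g-1})B(a,b)\le18g\Gamma_{g-1}B(a,b).$$
Summing and using (4) completes the induction. ∎

We now group the steps by size. For $s\ge0$, put
$$v_s=2^{-s-3}m_0,\qquad I_s=\{k:4v_s<m_k\le8v_s\},\qquad \ell_s=\sum_{k\in I_s}m_k .$$
Let $a_s$ be the first $k$ with $m_k\le8v_s$. If all the sets $I_s$ are finite, then all $a_s$ exist and $I_s=[a_s,a_{s+1})$.

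**Lemma A.3.** *Suppose that each $I_s$ is finite and $\ell_s\le AP_{v_s}(a_s)+e_s$, where $A\ge1$, $e_s\ge0$ and $E=\sum_se_s<\infty$. Let $q\ge4$ be an integer with $2^q\ge32A\Gamma_nq$. Then*
$$\sum_km_k\le8A\Gamma_nqD+2E .$$

*Proof.* For $i\le j$ and any $k$, passing through $x_{k+j-i}$ gives
$$\|x_j-x_k\|\le\|x_i-x_k\|+(j-i)m_k.\tag{5}$$
From time $a_{s+3}$ on, the steps are at most $v_s$. So the maximum defining $P_{v_s}(a_s)$ is attained at a time $k_s\in[a_s,a_{s+3}]$, and $\|x_{k_s}-x_{a_s}\|\ge P_{v_s}(a_s)$.

Fix $S\ge1$, and put $L=\sum_{s\le S+1}\ell_s$ and $\varepsilon=2^{3-q}$. Let $s_1<\dots<s_N$ be one residue class modulo $q$ in $\{0,\dots,S-1\}$. Set $t_0=0$. By the triangle inequality, we can successively choose $t_i\in\{a_{s_i},k_{s_i}\}$ such that
$$\|x_{t_i}-x_{t_{i-1}}\|\ge\tfrac12P_{v_{s_i}}(a_{s_i}).$$
These times are nondecreasing and at most $a_{S+2}$. Put $y_i=x_{t_i}$ and $\lambda_i=\varepsilon\sum_{k<t_i}m_k\le\varepsilon L$.

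If $i<j<l$ and $k<t_j$, then $m_{t_l}\le8v_{s_j+q}=\varepsilon v_{s_j}<\varepsilon m_k$. Hence (5) yields
$$\|y_j-y_l\|\le\|y_i-y_l\|+\lambda_j-\lambda_i .$$
This is the hypothesis of Lemma A.2, so $\sum_iP_{v_{s_i}}(a_{s_i})\le2\Gamma_n(D+\varepsilon L)$.

Sum over the $q$ classes, and bound the potential by $D$ for $s=S$ and $s=S+1$. We obtain
$$L\le2A\Gamma_nq(D+\varepsilon L)+2AD+E .$$
The coefficient of $L$ on the right is at most $1/2$. Rearranging and letting $S\to\infty$ proves the lemma. ∎

### A.2 The plain iteration

The next proof adapts the chain arguments used to bound periods by Lyons and Nussbaum (1992) and Lemmens and Scheutzow (2005). It ends with a polyhedral error bound in the spirit of Hoffman (1952).

**Lemma A.4.** *Let $\nu=33n$. For a nonexpansive sequence of diameter $D$, the nonnegative numbers $\theta_t=\nu\|x_{t+p}-x_t\|-\|x_{t+\nu p}-x_t\|$ satisfy $\sum_t\theta_t\le C_n'D$, where $C_n'$ depends only on $n$.*

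*Proof.* Put $V=4^n$, $Q=\nu p$ and $H=QV^2+2V$.

First suppose that $x_0,\dots,x_H$ satisfy $\|x_i-x_j\|=\rho(|i-j|)$ for some function $\rho$, which is then subadditive. We show that $\theta_0=0$. Call a list $(h_i)$ of integers in $[1,V]$ *straight* if $\sum h_i\le H$ and $\rho(\sum h_i)=\sum\rho(h_i)$. By subadditivity, sublists of straight lists are straight.

We claim that for some $h\le V$, the list of $Q$ copies of $h$ is straight. Suppose not. Then every straight list has sum at most $QV^2$. For $V\le t\le2V$, let
$$\mathcal C(t)=\{c\in\mathcal C:\ c(x_t-x_{t-h})=\rho(h)\text{ for some }1\le h\le V\}.$$
Since $\mathcal C$ has only $V$ subsets, $\mathcal C(t)=\mathcal C(t')$ for some $t<t'$ in this range.

Choose a straight list containing $t'-t$ whose sum $g$ is maximal, and choose $c$ with $c(x_{t+g}-x_t)=\rho(g)$. Straightness gives $\rho(g)=\rho(t'-t)+\rho(t+g-t')$, which forces $c(x_{t'}-x_t)=\rho(t'-t)$. Thus $c\in\mathcal C(t')=\mathcal C(t)$. Consequently, for some $1\le h\le V$,
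$$\rho(g+h)\ge c(x_{t+g}-x_{t-h})=\rho(g)+\rho(h).$$
Appending $h$ to the list contradicts maximality, and the claim follows. For the $h$ in the claim, $\rho(jh)=j\rho(h)$ for all $j\le Q$. Since $h$ divides $p$, we get $\theta_0=0$.

Now consider all nonexpansive tuples $(x_0,\dots,x_H)$, and put
$$\Delta=\sum_{0\le i<j<H}\big(\|x_i-x_j\|-\|x_{i+1}-x_{j+1}\|\big)\ge0 .$$
We have just shown that $\Delta=0$ implies $\theta_0=0$. Specifying a functional in $\mathcal C$ that attains each distance covers these tuples by finitely many polyhedral cones. On each cone, $\Delta$ and $\theta_0$ are linear. Checking the finitely many generators of the cones gives $\theta_0\le C\Delta$, with $C$ depending only on $n$.

Apply this to $(x_t,\dots,x_{t+H})$ and sum over $t$. Each of the $\binom H2$ terms in $\Delta$ telescopes to at most $D$. ∎

**Proof of Theorem 3.4.** By Proposition 3.3, $x_k=\ln z_k$ is a nonexpansive sequence with diameter $D\le2\delta(z_0,z^*)$. We apply the notation of Section A.1 to the nonexpansive sequence $(x_{kp})_k$.

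Fix a nonempty $I_s$, and write $a=a_s$ and $v=v_s$. If $b\in I_s$ and $\theta_{bp}\le v$, then
$$P_{2v}(b)\ge\nu m_b-\theta_{bp}-2\nu v\ge64nv\ge8nm_a .$$
By Lemma A.1 and the inequality $v\le m_a-v\le P_v(a)$, there are at most $18nP_v(a)/v$ such indices $b$. Every other $b\in I_s$ has $\theta_{bp}>v\ge m_b/8$, and by Lemma A.4 there are finitely many of these. Hence $I_s$ is finite, and
$$\ell_s\le144nP_{v_s}(a_s)+8\sum_{b\in I_s}\theta_{bp}.$$
Lemmas A.3 and A.4 now bound $\sum_k\|x_{(k+1)p}-x_{kp}\|$ by $D$ times a constant depending only on $n$.

Adding the bounds for the starting points $x_0,\dots,x_{p-1}$ proves the case $j=0$. For general $j$, start from $z_j$ and use $\delta(z_j,z^*)\le\mu^j\delta(z_0,z^*)$. ∎

### A.3 The averaged iteration

Now $x_k=\ln z_k$ satisfies $x_{k+1}=\frac12(x_k+f(x_k))$. This sequence is nonexpansive, and $r_k=2m_k$. The next lemma adds a drift term to the random-walk method of Baillon and Bruck (1996) and Cominetti et al. (2014).

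**Lemma A.5.** *If $(x_k)$ is bounded, then $m_{t+k}\le\beta+2P_\beta(t)/\sqrt{\pi k}$ for all $t\ge0$, $k\ge1$ and $\beta>0$.*

*Proof.* We may take $t=0$. For $0\le i\le j$, put
$$u(i,j)=\tfrac12\|x_i-x_j\|+\tfrac12\|x_i-f(x_j)\|,$$
and set $u(i,i-1)=0$. For $1\le i\le j$, convexity of the norm and nonexpansiveness of $f$ give
$$\|x_i-x_j\|\le u(i,j-1),\qquad \|x_i-f(x_j)\|\le u(i-1,j).$$
Hence $w(i,j)=u(i,j)-\beta(j-i+1)$ satisfies
$$w(i,j)\le\tfrac12w(i,j-1)+\tfrac12w(i-1,j).$$
Its boundary values satisfy $w(i,i-1)=0$ and
$$w(0,j)\le(\|x_0-x_j\|-\beta j)+(m_0-\beta)\le2P_\beta(0).$$

Start at $(k,k)$ and decrease $i$ or $j$ with equal probability until $j=i-1$ or $i=0$. Then $j-i+1$ is a simple random walk started at $1$. If the process stops at $i=0$, this walk has made $k$ upward steps without vanishing. In that case it stays positive during its first $2k-1$ steps, however it is continued. The latter event has probability $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$. Therefore $m_k-\beta=w(k,k)\le2P_\beta(0)/\sqrt{\pi k}$. ∎

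**Proof of Theorem 3.5.** Suppose that $z^*$ is a fixed point, and put $R=\delta(z_0,z^*)$, so that $D\le2R$. Letting $\beta\to0$ in Lemma A.5 gives $r_k\le8R/\sqrt{\pi k}\le5R/\sqrt k$.

Let $b\in I_s$, and write $a=a_s$, $v=v_s$, $T=b-a$ and $h=\min\{T,1304n^2\}$. Since $m_b>4v$, Lemma A.5 gives
$$P_v(a)\ge P_{2v}(b-h)\ge v\sqrt{\pi h},$$
which also holds trivially if $h=0$. It follows that $hv\le\sqrt{h/\pi}\,P_v(a)\le21nP_v(a)$.

If $h<T$, then $P_{2v}(b-h)\ge64nv\ge8nm_a$, so Lemma A.1 gives $(T-h)v\le17nP_v(a)$. Also $v\le P_v(a)$. Adding these estimates shows that $I_s$ is finite, with
$$|I_s|\,v_s\le39nP_{v_s}(a_s),\qquad \ell_s\le312nP_{v_s}(a_s).\tag{6}$$

If $m_k>0$, then $k$ lies in some $I_s$, and (6) gives
$$k\le\sum_{i\le s}\frac{39nD}{v_i}\le\frac{78nD}{v_s}\le\frac{624nD}{m_k}.$$
Thus $r_k\le2496nR/k$, which proves part 2.

For part 3, apply Lemma A.3 with $A=312n$, $E=0$ and $q=O(n\log(n+1))$.

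For part 1, a fixed point gives summability by part 3. Conversely, if $\sum r_k<\infty$, then $(x_k)$ is Cauchy, and its limit is fixed by $f$ because $r_k\to0$. Finally, a nonincreasing summable sequence is $o(1/k)$. ∎

### A.4 Lower bounds

By Proposition 3.3, it suffices to construct nonexpansive maps $f$ on $\mathbb R^n$.

**Proof of Theorem 3.6, part 1.** Put $x_k=\frac12\sum_{j\ge k}r_j$. Let $\varrho$ interpolate linearly between the values $\varrho(x_k)=r_k$, with $\varrho=0$ on $(-\infty,0]$ and $\varrho=r_0$ on $[x_0,\infty)$. This function is continuous, and its slopes $2(r_k-r_{k+1})/r_k$ lie in $[0,2]$. So $f(x)=x-\varrho(x)$ is nonexpansive. Its averaged orbit from $x_0$ is $(x_k)$, with residuals $r_k$. ∎

**Proof of part 2.** Put $d=\min\{n,\lfloor\sqrt k\rfloor\}$ and $\theta=d^2/(5k)$. On $\mathbb R^d$, let
$$Sx=(x^2,\dots,x^d,-x^1),\qquad f=(1-\theta)I+\theta S,$$
and extend $f$ by the identity on the other coordinates. Then $f$ is nonexpansive and fixes $0$.

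With $\omega=e^{i\pi/d}$, the vector $\xi=(1,\omega,\dots,\omega^{d-1})$ satisfies $S\xi=\omega\xi$. The corresponding eigenvalue $\zeta$ of $(I+f)/2$ has
$$\operatorname{Re}\zeta\ge1-\frac{\theta\pi^2}{4d^2}\ge1-\frac1{2k},$$
so $|\zeta|^k\ge1/2$. After $k$ steps from $\xi$, each entry of the residual has modulus $\theta|\omega-1||\zeta|^k\ge d/(5k)$, since $|\omega-1|\ge2/d$. One of the starting points $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ therefore gives $r_k\ge d/(5\sqrt2\,k)$. Now use $d\ge\frac12\min\{n,\sqrt k\}$. ∎

**Proof of part 3.** The upper bound follows from Theorem 3.5. For the lower bound, we construct long paths and make an orbit follow them.

Consider a polygonal path $u_0,\dots,u_N$ whose $j$-th segment has direction $s_je_{l_j}$, where $s_j=\pm1$ and $e_l$ is the $l$-th unit vector. Put
$$\chi_j(x)=\Big(s_j(u_j-x)^{l_j}-\max_{l\ne l_j}|(u_j-x)^l|\Big)_+,$$
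where an empty maximum is $0$. Call the path *admissible* if each $\chi_j$ vanishes on the part of the path from $u_j$ onward. Admissibility is preserved by translation, scaling, permutation of coordinates, and adding constant coordinates. A path that changes each coordinate at most once is admissible.

Let $\Lambda_n\ge1$ be the supremum of the lengths of admissible paths in $[0,1]^n$ that start at $0$.

*Step 1: $K_n\ge\Lambda_n$.* Take such a path, of length $L$. The map $T_j(x)=x+s_j\chi_j(x)e_{l_j}$ changes only coordinate $l_j$, and
$$s_jT_j(x)^{l_j}=\max\Big\{s_jx^{l_j},\ s_ju_j^{l_j}-\max_{l\ne l_j}|(u_j-x)^l|\Big\}.$$
So $T_j$ is nonexpansive. For $0<\varepsilon_j\le2^{-j}$, the convex combinations $f_J=I+\sum_{j\le J}\varepsilon_j(T_j-I)$ are nonexpansive too.

Fix $\eta>0$. We choose the $\varepsilon_j$ inductively so that the averaged $f_J$-orbit of $0$ visits the open $\eta$-balls around $u_0,\dots,u_J$ in order. The case $J=0$ is trivial. Given the visits for $f_J$, continuity preserves them for $f_{J+1}$ if $\varepsilon_{J+1}$ is small enough. On the segment $[u_J,u_{J+1}]$, admissibility gives
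$$f_{J+1}(x)=x+\varepsilon_{J+1}(u_{J+1}-x).$$
So the averaged orbit of $u_J$ converges to $u_{J+1}$. By nonexpansiveness, an orbit that enters the open $\eta$-ball around $u_J$ later enters the one around $u_{J+1}$. This completes the induction.

The map $f_N$ fixes $u_N$, and $\|u_N\|\le1$. The orbit of $0$ has length at least $L-2N\eta$. Letting $\eta\to0$ gives $K_n\ge L$.

*Step 2: gluing.* Consider a path that alternates between admissible subpaths, called *runs*, and single segments, called *rises*. Suppose that each rise increases a coordinate $l$ that is constant on the preceding run. Suppose also that every point $y$ from the end of that rise onward satisfies:

- (a) $y^l$ is at least the value reached by the rise;
- (b) $\|y-x\|=|y^l-x^l|$ for every $x$ in the preceding run.

Then the whole path is admissible. Indeed, (a) handles the rise. For a segment in the run, its function $\chi$ vanishes on the rest of the run, cannot increase along the following rise, and vanishes afterwards by (b).

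*Step 3: making a path thin.* Let $\gamma$ be an admissible path from $0$ in $[0,1]^d$, of length $L$. Add one coordinate, and repeat the following $K$ times: follow $\gamma$, raise the new coordinate by $1$, reset the old coordinates to $0$ one at a time, and raise the new coordinate by $1$ again. By Step 2, the result is admissible. Scaling it by $\varepsilon=1/(2K)$ gives an admissible path from $0$ in $[0,\varepsilon]^d\times[0,1]$, of length at least $L/2$.

*Step 4: multiplying the length.* Let $\gamma$ be an admissible path from $0$ with all coordinates in $[0,w]$. Suppose that $a-1$ designated coordinates stay in $[0,\varepsilon]$. Add one coordinate, and label it and the designated ones by $1,\dots,a$. Put
$$h_j=w+2\varepsilon(a-j+1),\qquad o_j=\sum_{l<j}h_le_l .$$
Starting from $o_1=0$, perform the following for $j=1,\dots,a$.

- If $j$ is odd, follow a copy of $\gamma$ translated to $o_j$, with its designated coordinates placed in $\{1,\dots,a\}\setminus\{j\}$.
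- If $j$ is even, reset all coordinates other than $j$ to their values in $o_j$, one at a time.
- In both cases, then raise coordinate $j$ to $h_j$.

An even stage ends at $o_{j+1}$, so the path is well defined. Each coordinate $l\le a$ lies in $[0,\varepsilon]$ before its rise and in $[h_l,h_l+\varepsilon]$ after it. This gives (a).

To check (b), let $x$ lie in run $j$ and $y$ after rise $j$. Then $y^j-x^j\ge h_j-\varepsilon$. Coordinates $l<j$ differ by at most $\varepsilon$. Coordinates $j<l\le a$ differ by at most $h_{j+1}+\varepsilon=h_j-\varepsilon$. The remaining coordinates differ by at most $w$. So (b) holds, and the path is admissible.

The new path is at least $a/2$ times as long as $\gamma$. Its coordinates lie in $[0,w+(2a+1)\varepsilon]$, and the undesignated coordinates keep their ranges.

*Step 5: recursion.* Fix an integer $g\ge1$, and let $d\ge g$. Apply Step 3 once. Then apply Step 4 $g$ times, using disjoint groups of $a-1=\lfloor d/g\rfloor$ thin coordinates. Rescaling to the unit cube and letting $\varepsilon\to0$ gives
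$$\Lambda_{d+g+1}\ge\frac12\Big(\frac d{2g}\Big)^g\Lambda_d .$$
Iterating over $d=n-(g+1),\,n-2(g+1),\dots$ while $d\ge g$ yields
$$\ln\Lambda_n\ge\frac g{g+1}\,n\ln n-O_g(n).$$
Since $g$ is arbitrary, $K_n\ge n^{(1-o(1))n}$. ∎

### A.5 Equilibrium layers

**Proof of Corollary 4.1.** The map $z\mapsto Wz$, the translation by $y$, and the two entrywise activations each satisfy the strong inequality of Definition 3.1 with $\mu=1$. By Proposition 3.3, $\mathcal S_1^n$ is closed under composition. ∎

**Proof of Corollary 4.2.** Let $z,w\in\Sigma$ and $u=\ln(z/w)$. Since $\varphi(z)=\varphi(w)$, we have $\min u\le0\le\max u$, and so $\delta(z,w)\le d_H(z,w)$.

If $F\in\mathcal S^n_{1/2}$, then
$$d_H(G(z),G(w))\le2\delta(F(z),F(w))\le d_H(z,w).$$
If $F\in\mathcal S_1^n$ is order-preserving, then $F(z)\le F(e^{\max u}w)\le e^{\max u}F(w)$, and likewise $F(z)\ge e^{\min u}F(w)$. In both cases, $G$ is nonexpansive for $d_H$.

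The map $z\mapsto(\ln z^i-\ln z^j)_{i<j}$ is an isometry from $(\Sigma,d_H)$ onto a linear subspace of $(\mathbb R^{\binom n2},\|\cdot\|)$. It sends normalized geometric means to midpoints. The proofs in Sections A.1–A.3 apply unchanged to nonexpansive self-maps of a linear subspace. ∎
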